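# The pre-exponential function of spectral linear statistics from the energy of the Coulomb gas – One-cut gases with soft edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a linear statistic $s=\frac1N\sum_if(x_i)$ of a $\beta$-ensemble is the product of a large deviation factor, given by the energy of a Coulomb gas, and of a pre-exponential function. We ask whether the energy also determines the second factor. We consider rational or analytic data, and a regular gas on one interval with two soft edges. For $\beta=2$, no formula local in $s$ and involving only the large deviation function can exist. There is however a universal formula in the third derivatives of the energy with respect to the total charge and the Lagrange multiplier. It holds under a non-degeneracy condition satisfied by every monotone $f$. We then find, for every $\beta>0$, all the cases where the simpler formula conjectured by Grabsch and Texier is correct, among rational data whose poles degenerate for at most one value of the multiplier (this includes all polynomial data). For $\beta\neq2$ the gas must move by a translation or a dilation. For $\beta=2$ there are exactly two further families. The Wigner time delay belongs to none of them.

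## 1. Introduction

Many observables of random matrix theory, such as the conductance or the Wigner time delay of a chaotic cavity, are linear statistics $s=\frac1N\sum_if(x_i)$ of eigenvalues with joint density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-\frac{\beta N}2V(x_i)}.\tag{1}$$
For large $N$, the density $P_N(s)$ is governed by the large deviation function $\Phi(s)$, the minimal energy of a Coulomb gas constrained to produce the value $s$. Grabsch and Texier [1] conjectured that $\Phi$ and the entropy $S$ of the optimal density give the whole dependence on $s$:
$$P_N(s)\simeq c_{N,\beta}\,N\sqrt{\frac{\beta\,\Phi''(s)}{4\pi}}\;\exp\Big\{-\frac{\beta N^2}2\Phi(s)+N\Big(1-\frac\beta2\Big)S(s)\Big\}.\tag{2}$$
Here $\simeq$ means that the ratio tends to $1$, and $c_{N,\beta}$ does not depend on $s$. Their argument follows both Lagrange multipliers of the gas, including the one that fixes the total charge. The second derivatives in these multipliers produce an unwanted factor, which they discard. They note that for $\beta=2$ the result corresponds to a constant genus-one free energy, and they ask when this occurs.

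Much is known about the corrections to the Coulomb gas picture. The genus-one free energy was computed in [2], and its analogue for general $\beta$ was studied formally in [3]. Borot and Guionnet [4] proved the $1/N$ expansion. Johansson [5] proved the central limit theorem, and Angst, Herry, Malicet and Poly [6] proved convergence of the densities. Genus-one free energies are also known to be given by determinants of third derivatives of the planar free energy [7, 8]. Those derivatives are taken with respect to distinguished couplings, such as the coefficients of given monomials, and an arbitrary $f$ does not supply them.

The present article has two aims. The first is to answer a question suggested by the form of (2): *can the pre-exponential function be computed from the energy of the gas, without knowing $V$, $f$ or the optimal density?* Section 3 shows that the two variables used in [1] suffice, provided one goes to third derivatives.

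The second aim is to find when (2) itself is correct. In classical statistics, the renormalised saddle point approximation is exact only for the normal, gamma and inverse Gaussian laws [9]. Section 4 proves a classification of this kind for Coulomb gases with rational data having at most one exceptional multiplier.

Both results concern regular one-cut gases with soft edges. They rest on Theorem 1 below, whose ingredients are known and whose proof is given in the appendices.

## 2. Coulomb gas and distribution of the linear statistic

### 2.1. The ensembles

The eigenvalues lie in an open interval $J$, the measure (1) is assumed normalisable, and $f$ is not constant. We allow two kinds of data.

- *Rational data:* $f$ is rational and $V=V_{\rm rat}-\sum_j\theta_j\ln|x-c_j|$, with $V_{\rm rat}$ rational, $\theta_j>0$ and $c_j$ real. Both functions are real and have no singularity in $J$. The Gaussian, Laguerre and Jacobi potentials with non-negative exponents are of this form.
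- *Analytic data:* $J$ is bounded, and $V,f$ are real analytic on its closure.

Put $W=V+\mu f$. The energy of a gas of total charge $t$ is
$$E(t,\mu)=\min_{\rho\ge0,\ \int\rho=t}\Big\{-\iint\rho(x)\rho(y)\ln|x-y|\,dx\,dy+\int W\rho\,dx\Big\}.$$
In the notation of [1], $t=C$, $\mu=\mu_1$ and $\partial_tE=-\mu_0$. Unless stated otherwise, $t=1$.

We assume that the gas is **regular** for every $\mu$ in an open interval $I$. This means three things:

- $W$ is bounded below and tends to $+\infty$ at any infinite end of $J$.
- The minimiser is $\rho(x)=\frac1{2\pi}M(x)\sqrt{(x-a)(b-x)}$, with $[a,b]\subset J$ and $M>0$ on $[a,b]$.
- The function $W(x)-2\int\ln|x-y|\rho(y)dy$ is strictly larger on $\bar J\setminus[a,b]$ than on $[a,b]$.

The interval $I$ need not contain $0$.

### 2.2. The optimal density and its response

Let $u=(a+b)/2$, $r=(b-a)/4$ and $\sigma(x)=\sqrt{(x-a)(x-b)}$. For a function $F$ on the support we write
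$$F(u+2r\cos\varphi)=F_0+2\sum_{k\ge1}F_k\cos k\varphi,\qquad \langle F\rangle=F_0 .$$
For analytic $F$ we have $\langle F\rangle=\oint F/\sigma$, where $\oint$ denotes $\frac1{2\pi i}\oint dx$ around $[a,b]$. An integration by parts gives
$$\langle(x-u)F\rangle=\langle(x-a)(b-x)F'\rangle.\tag{3}$$

We recall some standard facts [5, 10, 11]. Regularity persists for $t$ near $1$. The edges are analytic in $(t,\mu)$ and solve
$$\langle(x-a)W'\rangle=\langle(x-b)W'\rangle=2t.\tag{4}$$
In particular $\langle W'\rangle=0$. If $g_0$ is the Stieltjes transform of $\rho$, then $M\sigma=W'-2g_0$. Hence
$$M(b)=\oint\frac{W'}{(x-b)\sigma}=2\,\partial_b\langle W'\rangle,$$
and likewise at $a$. The dimensionless edge coefficients are therefore
$$m_a=r^2M(a)=\frac r2\langle(b-x)W''\rangle,\qquad m_b=r^2M(b)=\frac r2\langle(x-a)W''\rangle.\tag{5}$$

Under a variation $(dt,d\mu)$, the measure $\rho\,dx$ changes by
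$$\Big(dt-d\mu\sum_kkf_k\cos k\varphi\Big)\frac{d\varphi}\pi,\qquad0<\varphi<\pi.\tag{6}$$
The Hessian of $E$ in $(t,\mu)$ is
$$\mathcal H=\begin{pmatrix}-2\ln r&f_0\\ f_0&-v\end{pmatrix},\qquad v=\sum_kkf_k^2>0.\tag{7}$$
Thus $s(\mu)=\partial_\mu E=\int f\rho$ is strictly decreasing. Up to a constant, $\Phi(s)=E-\mu s$, so that $\Phi''=1/v$.

Finally we put $h=\ln(r^2M)$ and $\eta=\ln\rho$. For $k\geq1$ we have $\eta_k=h_k-\frac1k\mathbf 1_{k\text{ even}}$. By (6), the entropy $S=-\int\rho\ln\rho$ satisfies $\partial_\mu S=\sum_kkf_k\eta_k$.

### 2.3. The pre-exponential function

Let $\kappa=(\sqrt{2/\beta}-\sqrt{\beta/2})^2$.

**Theorem 1.** *Under the assumptions of §2.1, for every $\beta>0$ and every fixed $s\in s(I)$, Eq. (2) holds after its right-hand side is multiplied by $e^{\mathcal A_\beta}$, where*
$$\mathcal A_\beta=-\frac{1+5\kappa}{24}\ln(m_am_b)+\frac\kappa2\Big(h_0+\sum_{k\ge1}kh_k^2-\frac{(\partial_\mu S)^2}v\Big).\tag{8}$$

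Therefore (2) holds on $s(I)$ if and only if the analytic function $\mathcal A_\beta$ is constant on $I$.

## 3. A "thermodynamic" formula for the pre-exponential function

### 3.1. The large deviation function is not enough

Take $\beta=2$, $V=x^2/2$ and $I=(0,1)$, and compare
$$f=\tfrac{\sqrt3}2x-1\qquad\text{and}\qquad f=\tfrac14x^4-\tfrac32x^2 .$$
In the first case the semicircle is translated, and $\mathcal A_2=0$. In the second case the support remains $[-2,2]$ and $M=1+\mu(x^2-1)$, so that $e^{\mathcal A_2}=(1+3\mu)^{-1/12}$.

In both cases $s=-1-3\mu/4$. The two large deviation functions thus coincide on $(-7/4,-1)$, while the pre-exponential functions are not proportional. No formula local in $s$ and involving only $\Phi$ can be correct.

### 3.2. Third derivatives of the energy ($\beta=2$)

We now let the charge vary. Define
$$e_j=-2\,\partial_t^{3-j}\partial_\mu^jE\qquad(j=0,1,2,3),$$
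$$H=e_0e_2-e_1^2,\qquad \Delta=(e_0e_3-e_1e_2)^2-4H\,(e_1e_3-e_2^2).$$
Up to a numerical factor, $\Delta$ is the discriminant of the binary cubic form $d^3E$.

**Theorem 2.** *Under the assumptions of §2.1, $H\ge0$, with equality exactly when $\langle f'\rangle=0$. Wherever $H>0$, and in particular for every monotone $f$, we have $m_am_b=\Delta/H^3$. At such points, for $\beta=2$,*
$$\boxed{\;P_N(s)\simeq c_{N,2}\,N\sqrt{\frac{\Phi''(s)}{2\pi}}\,\Big(\frac{H^3}{\Delta}\Big)^{1/24}e^{-N^2\Phi(s)}\;}\tag{9}$$

The proof writes $d^3E$ as a sum of one cube for each edge, which is a case of the known residue formula for third derivatives [12]. We then use the classical fact, due to Sylvester, that a non-degenerate binary cubic determines its two cubes.

*Proof.* Put $\phi_b=-\frac12\langle(x-a)f'\rangle$ and $\phi_a=-\frac12\langle(x-b)f'\rangle$. The contour representation and $\langle W'\rangle=0$ give
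$$\partial_b\langle(x-a)W'\rangle=2rM(b),\qquad\partial_a\langle(x-a)W'\rangle=0,$$
$$\partial_a\langle(x-b)W'\rangle=-2rM(a),\qquad\partial_b\langle(x-b)W'\rangle=0.\tag{10}$$
Differentiating (4), we obtain
$$db=\frac r{m_b}(dt+\phi_b\,d\mu),\qquad da=-\frac r{m_a}(dt+\phi_a\,d\mu).\tag{11}$$

The Hessian (7) depends on $(t,\mu)$ only through $a$ and $b$. At fixed $\varphi$,
$$4r\,\partial_bf=(x-a)f'=2\sum_kkf_k\cot\frac\varphi2\,\sin k\varphi .$$
Since $\cot\frac\varphi2\sin k\varphi=1+2\sum_{0<j<k}\cos j\varphi+\cos k\varphi$, this gives
$$4r\,\partial_bf_j=jf_j+2\sum_{k>j}kf_k\qquad(j\geq0).$$
Hence $\phi_b=-\sum_kkf_k$, $\;4r\,\partial_bf_0=-2\phi_b$ and $4r\,\partial_bv=2\phi_b^2$. The other edge follows by reflection, and we get
$$\partial_b\mathcal H=-\frac1{2r}\begin{pmatrix}1&\phi_b\\ \phi_b&\phi_b^2\end{pmatrix},\qquad\partial_a\mathcal H=\frac1{2r}\begin{pmatrix}1&\phi_a\\ \phi_a&\phi_a^2\end{pmatrix}.$$
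Combining this with (11) yields
$$e_j=\frac{\phi_a^j}{m_a}+\frac{\phi_b^j}{m_b}.\tag{12}$$
It follows that
$$H=\frac{(\phi_a-\phi_b)^2}{m_am_b},\qquad e_0e_3-e_1e_2=H(\phi_a+\phi_b),\qquad e_1e_3-e_2^2=H\phi_a\phi_b.\tag{13}$$
Thus $\Delta=H^2(\phi_a-\phi_b)^2=H^3m_am_b$. Finally $\phi_a-\phi_b=2r\langle f'\rangle$, and (9) follows from Theorem 1. ∎

If $V$ and $f$ are even and $J$ is symmetric, then $H=0$. In that case (12) directly gives $m_a=m_b=2/e_0$, and the extra factor in (9) is replaced by $(e_0/2)^{1/12}$.

### 3.3. General case ($\forall\,\beta$)

For $\beta\ne2$ we use all the charges $t\le1$.

**Corollary.** *Suppose in addition that $f$ is monotone and that, for $\mu\in I$, $W''>0$ on $J$ and $W\to+\infty$ at both ends of $J$. Then the function $E$ on $(0,1]\times I$ determines each optimal density up to translation and reflection. It therefore determines $S$, and $\mathcal A_\beta$ for every $\beta$.*

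*Proof.* By convexity the gas is regular for every $t>0$. Equations (12) and (13) determine the pairs $(\phi_a,m_a)$ and $(\phi_b,m_b)$. Since $\phi_a-\phi_b$ has a constant sign, the only ambiguity is a global exchange of the two pairs, which is a reflection.

By (7), $r=\exp(-\frac12\partial_t^2E)$. Then (11) gives $a$ and $b$ as functions of $t$, up to a common translation. By (6), $\rho$ is the integral over $t\in(0,1)$ of the arcsine laws of the intervals $[a,b]$, which is the formula of Buyarov and Rakhmanov [13]. ∎

### 3.4. Wigner time delay in disordered wires

Here $J=I=(0,\infty)$, $V=x$ and $f=1/x$. Equations (4) give $r^2=(a+b)/4$ and
$$M(x)=\frac1x+\frac{2ab}{(a+b)x^2}.$$
For $\beta=2$, the factor missing from (2) is therefore
$$\Big(\frac{H^3}\Delta\Big)^{1/24}=\left[\frac{16\,ab}{(a+3b)(3a+b)}\right]^{1/24}.$$
From [1], $a/b\to1$ as $s\to0$, and $a/b\simeq(3/8s)^2$ as $s\to\infty$. The factor thus tends to $1$ at small $s$ and decays slowly, as $(4s^2/3)^{-1/24}$, at large $s$. In these statements $N\to\infty$ is taken first.

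## 4. When is the conjectured formula correct?

### 4.1. The classification

For rational data, we call $\mu\in\mathbb C$ **exceptional** if a pole of $W'$ has lower order than for generic $\mu$ (possibly disappearing), or if the polynomial part of $W'$ has lower degree. We assume that there is at most one exceptional value. This covers:

- every pair of polynomials $V,f$;
- the Jacobi potential with any rational $f$;
- the Laguerre or Gaussian potential with any polynomial $f$;
- the Laguerre (resp. Gaussian) potential with any rational $f$ whose polynomial part is not of degree one (resp. two).

**Theorem 3.** *Consider rational data with at most one exceptional value, regular on $I$, and fix $\beta>0$. Formula (2) holds on $s(I)$ if and only if, up to constants added to $V$ and $f$, one of the following holds.*

1. *$V$ is quadratic and $f$ is linear (translation).*
2. *$f=A(x-c)^n$ and $V=Bf-\theta\ln|x-c|$, with $n$ a non-zero integer and $\theta\geq0$ (dilation).*
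3. *$\beta=2$, and $V,f$ are polynomials of degree at most two.*
4. *$\beta=2$, and $\langle f'\rangle=\langle f''\rangle=\langle xf''\rangle=\langle x^2f''\rangle=0$ for some $\mu\in I$ (frozen edges).*

**Sufficiency.—** In case 1, $h=0$ and $S$ is constant. In case 2, the solutions of (4) are dilates of each other about $c$. Hence $m_a$, $m_b$ and the $h_k$ are constant, while $S=-\frac1n\ln|B+\mu|+\text{const}$ and $v\propto(B+\mu)^{-2}$. In case 3, $h=0$. In case 4, Eqs. (3)–(5) show that $a,b,m_a,m_b$ do not depend on $\mu$. In each case (8) is constant.

Necessity is proved in §4.2–4.4. The idea is that a constant $\mathcal A_\beta$ forbids branch points at non-exceptional complex values of $\mu$. The edges are then forced to be Laurent polynomials in a root of the multiplier.

### 4.2. Continuation in the Lagrange multiplier

Let $\Sigma\subset\mathbb C$ be the set of poles of $V'$ and $f'$. Put $\omega_c=W'dx$ for $c\in\Sigma$, and $\omega_\infty=(W'-2/x)\,dx$. Since $M\sigma=W'-2g_0$, the function $M$ is rational, its finite poles lie in $\Sigma$, and
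$$M\sigma\,dx-\omega_c\ \text{ is holomorphic at }c,\qquad c\in\Sigma\cup\{\infty\}.\tag{14}$$
Evaluated by residues, equations (4) are algebraic. By (10), their solutions $a,b$ are algebraic functions of $\mu$. On a subinterval of $I$ we write
$$M=C\prod_i(x-x_i)^{n_i},\qquad x_i=u+r(z_i+z_i^{-1}),\qquad|z_i|<1,$$
with $n_i>0$ for zeros and $n_i<0$ for poles.

Let $\mathcal C$ be the compact Riemann surface of the field generated by $\mu,a,b$ and the $z_i$. Property (14) persists on $\mathcal C$, with suitable local branches of $\sigma$. We call $P\in\mathcal C$ *ordinary* if $\mu(P)$ is finite and not exceptional.

**Lemma 1.** *At an ordinary point, $a$ and $b$ are finite, distinct and outside $\Sigma$. The coefficient $C$ is finite and non-zero, and the zeros of $M$ are finite and outside $\Sigma$.*

*Proof.* Use the coordinate $1/(x-x_*)$, where $x_*\notin\Sigma\cup\{a(P),b(P)\}$, and keep the same notation. The differential still has the form $M\sigma\,dx$, now with $M=O(x^{-3})$ at infinity. The poles, including the image of $\infty$, are now finite, and so are the limits of the edges.

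At a pole $c$ of order $n$, write
$$\sigma^2=\alpha+\gamma(x-c)+(x-c)^2,\qquad1/\sigma=\sum_{k\ge0}d_k(x-c)^k.$$
The first-order differential equation for $1/\sigma$ gives
$$2\alpha(k+1)d_{k+1}+\gamma(2k+1)d_k+2k\,d_{k-1}=0.\tag{15}$$
By (14), the coefficients of $(x-c)^{-n},\dots,(x-c)^{-1}$ in $M$ are obtained from $d_0,\dots,d_{n-1}$ by a triangular matrix. This matrix is invertible at $P$, because $\mu(P)$ is not exceptional.

Suppose that the largest modulus $K$ of all these coefficients tends to infinity along a sequence of points tending to $P$. Along a subsequence, $M/K\to\bar M\ne0$ and $d_k/K\to\bar d_k$ for $k<n$. At each pole there are three possibilities.

- If $\alpha(P)\ne0$, the $d_k$ are bounded and all the $\bar d_k$ vanish.
- If $\alpha(P)=0\ne\gamma(P)$, Eq. (15) gives $\bar d_k=0$ for $k\le n-2$.
- If $\alpha(P)=\gamma(P)=0$, it gives $\bar d_k=0$ for $k\le n-3$.

In every case $\sigma^2\bar M$ is regular at $c$. It is therefore a polynomial which is $O(1/x)$, contradicting $\bar M\ne0$.

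So $M$ stays bounded, and so does each $d_0=1/\sigma(c)$. The edges therefore avoid the poles, and every pole of $M$ keeps its order at $P$. In the original coordinate, this proves everything except $a\neq b$.

If $a(P)=b(P)$, the rational differential $(x-a)M\,dx$ has residues $\pm\operatorname{Res}\omega_c$. The non-zero ones are the $\pm\theta_j$ and $\pm(2+\sum_j\theta_j)$, and they cannot sum to zero. ∎

**Lemma 2.** *If $\mathcal A_\beta$ is constant, then $m_a$ and $m_b$ do not vanish at ordinary points. If moreover $\beta\ne2$, then $(\partial_\mu S)^2/v$ is constant.*

*Proof.* The factorisation $x-x_i=-\frac r{z_i}(1-z_ie^{i\varphi})(1-z_ie^{-i\varphi})$ gives $h_k=-\frac1k\sum_in_iz_i^k$ for $k\geq1$, and
$$\Xi:=e^{-h_0-\sum kh_k^2}=\frac1{Cr^2}\prod_i\Big(-\frac{z_i}r\Big)^{n_i}\prod_{i,j}(1-z_iz_j)^{n_in_j}.$$
At an ordinary point the $z_i$ are finite and non-zero, by Lemma 1. A negative exponent $n_in_j$ pairs a zero with a pole. These are distinct, so $z_iz_j\ne1$. Thus $\Xi$, $m_a$ and $m_b$ have no pole at an ordinary point.

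The series $\sum f_kz^k$ and $\sum k\eta_kz^k$ are rational in $z$, with coefficients and poles meromorphic on $\mathcal C$. Hence $v$ and $\partial_\mu S$, which are finite sums of residues, are meromorphic on $\mathcal C$. The equation $d\mathcal A_\beta=0$ continues to $\mathcal C$ as
$$\frac{1+5\kappa}{24}\,d\ln(m_am_b)+\frac\kappa2\,d\ln\Xi=-\frac\kappa2\,d\,\frac{(\partial_\mu S)^2}v .$$
The left side has at most simple poles, whereas any pole of the right side is at least double. So $\kappa(\partial_\mu S)^2/v$ has no pole and is constant, and both sides vanish. At an ordinary point, the residue of the left side is a sum of non-negative terms. Hence $m_am_b$ has order zero there. ∎

From now on $\mathcal A_\beta$ is constant. The exceptional value $\mu_e$ is real, since it is unique. If there is none, let $\mu_e$ be any real number. The list in Theorem 3 is unchanged if we replace $V$ by $V+\mu_ef$, or $f$ by $-f$. We may therefore write $W=V+pf$, where $p>0$ on a subinterval of $I$ and no $p\ne0$ is exceptional.

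By the two lemmas, the Jacobian (10) is invertible at every ordinary point. The implicit function theorem shows that $a,b,m_a,m_b$ continue holomorphically along every path in $\mathbb C\setminus\{0\}$. Being algebraic, they are Laurent polynomials in $q=p^{1/k}$ for some integer $k\ge1$. A Laurent polynomial with no zero in $\mathbb C\setminus\{0\}$ is a monomial. Therefore
$$r,\quad m_a,\quad m_b,\quad a-c,\quad b-c\quad(c\in\Sigma)\qquad\text{are monomials in }q.\tag{16}$$

### 4.3. Frozen edges and potentials with poles

**Constant edges.—** If $a$ and $b$ are constant, then $\rho$ is affine in $\mu$ and $v$ is constant. The entropy is strictly concave in $\mu$, so Lemma 2 forces $\beta=2$. The product of the two affine functions $m_a,m_b$ is then a non-zero constant, so each of them is constant. By (3)–(5), this is case 4. We assume henceforth that the edges are not both constant.

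**At least two poles.—** Two non-zero monomials that differ by a non-zero constant are both constant. By (16), $\Sigma$ therefore has at most one point.

**One pole.—** The pole is real. After a translation and a reflection, $\Sigma=\{0\}$ and $0<a<b$. Since $a$, $b$ and $b-a$ are monomials, they have the same exponent. Thus $[a,b]=\lambda[a_0,b_0]$, with $p=\lambda^{-n}$ for some rational $n\ne0$.

Write $xV'=\sum\alpha_lx^l$ and $xf'=\sum\gamma_lx^l$, where coefficients of non-integer index are zero. Let $\mathbf w_l=(\langle x^l\rangle,\langle x^{l-1}\rangle)$, with averages taken over $[a_0,b_0]$. Equations (4) read
$$\sum_l\lambda^l\,(\alpha_l\mathbf w_l+\gamma_{l+n}\mathbf w_{l+n})=(2,0).$$
The ratio $\langle x^l\rangle/\langle x^{l-1}\rangle$ increases strictly with $l$, so $\mathbf w_l$ and $\mathbf w_{l+n}$ are independent. Hence $\alpha_l=\gamma_{l+n}=0$ for all $l\ne0$. This is case 2.

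### 4.4. Polynomial potentials

It remains to treat $\Sigma=\emptyset$. Let $l=\deg V$ and $n=\deg f$, with $l=0$ if $V$ is constant. We have $l\ne n$, since otherwise some $p\ne0$ would be exceptional.

For all $q>0$ the edges are real, $r>0$, and (4) and (5) hold as polynomial identities. By (3),
$$\langle(x-a)(b-x)W''\rangle=2,\qquad m_b-m_a=r\,\langle(x-a)(b-x)W'''\rangle.\tag{17}$$
We examine the two ends $q\to0^+$ and $q\to+\infty$. At each of them, either $r=o(u)$ or $u/r$ converges.

**A narrow support escaping to infinity.—** Suppose that at one end $|u|\to\infty$ and $r=o(u)$. The condition $\langle W'\rangle=0$ forces $l\ge1$, and it forces the leading terms of $V'$ and $pf'$ to cancel. Hence, coefficient by coefficient,
$$W'(u\xi)=K\big(\xi^{l-1}-\xi^{n-1}+o(1)\big)\tag{18}$$
for some $K=K(q)\ne0$. Thus $W''\simeq K(l-n)/u$ uniformly on $[a,b]$. Equations (5) and (17) give $m_a,m_b\to1$. Being monomials, both are identically $1$.

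On the other hand, $W'''=Ku^{-2}[(l-n)(l+n-3)+o(1)]$ on $[a,b]$. The second equation of (17) then forces $l+n=3$. So $V$ and $f$ have degree at most two, a case treated at the end of this subsection.

**The remaining situation.—** Otherwise, since the edges are not both constant, there is an end where $r\to\infty$ and $u/r$ converges. We call it the outer end. At the other, inner, end we have $r\to0$, and $u$ has a finite limit, which we take as the origin. Equation (4) forces $p\to\infty$ there.

We first show that $m_a$ and $m_b$ are constant. Let $l'$ and $n'$ be the orders of vanishing at $0$ of $V-V(0)$ and $f-f(0)$. At the inner end there are two possibilities.

- *$r=o(u)$.* As above, $V$ is not constant and (18) holds with the exponents $l',n'$. These differ because $p\to\infty$. Hence $m_a,m_b\to1$.
- *$u/r$ converges.* Put $x=r\xi$. Then $V(r\xi)-V(0)\to0$ and $p\,(f(r\xi)-f(0))=K(\xi^{n'}+o(1))$. Since $\langle xW'\rangle=2$, $K$ stays away from $0$. Since $\langle W'\rangle=0$, we get $\langle\xi^{n'-1}\rangle=0$ on the limiting interval. So $n'$ is even, that interval is $[-2,2]$, and $Kn'\langle\xi^{n'}\rangle\to2$. Equation (5) gives $m_a,m_b\to n'/2$.

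In both cases the monomials $m_a,m_b$ have finite non-zero limits, so they are constant.

Now put $x=r\xi$ at the outer end. If $V$ is constant, the last computation applies at both ends and gives $m_a=n/2=n'/2$. Then $f-f(0)$ is a monomial, which is case 2.

If $l\ge1$, then $W(r\xi)=K(U(\xi)+o(1))$, with $K\to\infty$ and $U=\alpha\xi^l+\gamma\xi^n\ne0$. Divide (4) and (5) by $K$ and use (3). On the limiting interval, $U'$ is orthogonal to $1,\xi$, and $U''$ is orthogonal to $1,\xi,\xi^2$. Consequently
$$\xi U''-(l-1)U'=\gamma\,n(n-l)\,\xi^{n-1}$$
is orthogonal to $1$ and $\xi$. One of $\langle\xi^{n-1}\rangle$ and $\langle\xi^n\rangle$ is positive, so $\gamma=0$. In the same way $\alpha=0$, a contradiction.

**Degrees at most two.—** Here $h=0$ and $\partial_\mu S=-f_2$, so
$$\mathcal A_\beta=-\frac\kappa2\,\frac{f_2^2}{f_1^2+2f_2^2}.$$
For $\beta=2$ this is case 3. For $\beta\ne2$, either $f$ is linear, which is case 1, or $f_1/f_2$ is constant. In the latter case we normalise $f=x^2/2$ and write $V=\alpha x^2/2+\gamma x$. Then $r^{-2}=\alpha+p$ and $f_1/f_2=-2\gamma r$. Hence $\gamma=0$, which is case 2. Theorem 3 is proved. ∎

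### 4.5. A non-rational exception

The classification does not extend to analytic data. Take $J=(-1,1)$, $I=(9,\infty)$, $V=x^2/2$ and
$$f(x)=\sum_{j\ge2}\frac{x^{2j}}{j\binom{2j}j}.$$
The potential $W$ is even and convex. With $R=r^2$, Eq. (4) becomes $t=R+\mu R^2/(1-R)$. At $t=1$ this gives $\mu=(1-R)^2/R^2$, so $R<1/4$ and the gas is regular. By (11),
$$m_a=m_b=R\,\partial_Rt=R+2(1-R)+R=2.$$
Formula (2) therefore holds for $\beta=2$, although none of the four cases applies.

## 5. Conclusion

For a regular one-cut gas with soft edges, the large deviation function does not determine the pre-exponential function locally. The missing information is the dependence of the energy on the total charge. For $\beta=2$ and $H>0$ it enters through the explicit factor $(H^3/\Delta)^{1/24}$. For convex confining potentials and monotone $f$, the energy determines the correction for every $\beta$.

Theorem 3 gives the following status for (2) on regular intervals.

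| Ensemble | $f(x)$ | $\beta=2$ | $\beta\ne2$ |
|---|---|---|---|
| Laguerre, $\theta>0$ | $x$ | true | true |
| Laguerre, $\theta\ge0$ | $1/x$ (Wigner time delay) | false | false |
| Gaussian | $x$ or $x^2$ | true | true |
| Gaussian | $(x-c)^2$, $c\ne0$ | true | false |
| Gaussian, small $\mu>0$ | $x^6-10x^4+30x^2$ | true | false |

We have not treated hard edges, which occur for the conductance, nor disconnected supports, nor the regime $s\sim N$ of the time delay. We do not know whether Theorem 3 remains true with several exceptional values.

## Appendix A. The partition function

Let $Z_N(\mu)$ be the integral of (1) with $W$ in place of $V$. We use the following results of [4] (Propositions 1.1, 1.2, 2.2, 5.2 and §5.2). They hold for a continuous regular potential that is holomorphic near its support.

- Restricting the particles to a neighbourhood of $[a,b]$ changes $Z_N$ by a factor $1+O(e^{-cN})$.
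- The cumulants of $\sum_i(x-x_i)^{-1}$ have expansions in $1/N$ to all orders. The expansion of the mean can be integrated term by term along the segment joining $W$ to the Gaussian potential with the same support.
- Centred analytic linear statistics converge in law to Gaussian variables, whose mean and variance are given by these expansions.

If $W\to+\infty$ at a finite end of $J$, then $Z_N$ lies between the integral over a smaller interval and the integral with $W$ truncated near that end. The same conclusions follow.

Rescale the support to $[-2,2]$. This produces the factor $r^{N+\beta N(N-1)/2}$, which accounts for the changes in $E$ and $S$. Then interpolate by $\tau W+(1-\tau)x^2/2$, and denote $\partial_\tau$ by a dot. Put $\delta=2/\beta-1$ and $y=M\sigma$, and expand
$$g(x)=\mathbb E\,\frac1N\sum_i\frac1{x-x_i}=g_0+\frac\delta Ng_1+\frac1{N^2}g_2+\cdots.$$
The second cumulant of $\sum_i(x-x_i)^{-1}$ tends to $\frac2\beta\sigma^{-4}$. For $\psi$ holomorphic near the cut, the first loop equation gives
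$$\oint\psi yg_1=-\oint\psi g_0',\qquad\oint\psi yg_2=\oint\psi\Big[\delta^2(g_1^2-g_1')+\frac2\beta\sigma^{-4}\Big].\tag{19}$$

The first relation says that $\sigma\,(g_1-y'/2y)$ is holomorphic near the cut. Together with $g_1=O(x^{-2})$, this determines $g_1$. With $x=z+1/z$ and $|z|<1$, the solution is $g_1=\frac d{dx}\sum_{k\ge1}\eta_kz^k$. Indeed, for this function,
$$\sigma\,(g_1-y'/2y)=-\tfrac12\Big(1+\sum_kkh_k(z^k+z^{-k})\Big).$$
Hence, for every $F$ holomorphic near the cut,
$$\oint Fg_1=-\sum_kkF_k\eta_k.\tag{20}$$

We have $\partial_\tau\ln Z_N=-\frac\beta2N^2\oint\dot Wg$, whose leading term is $-\frac\beta2N^2\dot E$. Choose $\psi=\rho^{-1}\int_{-2}^x\dot\rho$. Since the mass is fixed, $\psi$ is holomorphic near the cut, and
$$\psi(\pm2)=0,\qquad\psi'(\pm2)=\tfrac23\dot h(\pm2),\qquad\dot h=\psi'+\psi y'/y.$$
Moreover $(\dot W-\psi y)'=2\dot g_0=O(x^{-2})$. Therefore $\oint\dot Wg_k=\oint\psi yg_k$ for $k=1,2$.

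By (19), the term of order $N$ is $-N(1-\frac\beta2)\int\psi'\rho=N(1-\frac\beta2)\dot S$.

For the term of order one, put $\varepsilon=\frac1{24}(\dot h(2)+\dot h(-2))$. Taking residues at $\pm2$ gives
$$\oint\psi\sigma^{-4}=\oint\psi\,(y'/2y)^2=\varepsilon,\qquad\oint\psi\,(g_1-y'/2y)^2=0.$$
Using (20) and $\sum_{k\ge2\text{ even}}\dot h_k=6\varepsilon-\frac12\dot h_0$, we find
$$\oint\psi(g_1^2-g_1')=\oint\dot hg_1-\varepsilon=5\varepsilon-\tfrac12\partial_\tau\Big(h_0+\sum_kkh_k^2\Big).$$
Integrating from $\tau=0$, where $h=0$, gives
$$\ln Z_N(\mu)=C_{N,\beta}-\frac\beta2N^2E+N\Big(1-\frac\beta2\Big)S-\frac{1+5\kappa}{24}\ln(m_am_b)+\frac\kappa2\Big(h_0+\sum_kkh_k^2\Big)+o(1),\tag{21}$$
with $C_{N,\beta}$ independent of $\mu$.

## Appendix B. From the partition function to the density

Fix $\mu\in I$ and $s=s(\mu)$. Let $p_N$ be the density of $Y=\sum_if(x_i)-Ns$ in the ensemble with potential $W$. Then, exactly,
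$$P_N(s)=N\,p_N(0)\,e^{\frac\beta2N^2\mu s}\,Z_N(\mu)/Z_N(0).\tag{22}$$
The variable $Y$ converges in law to a Gaussian of variance $2v/\beta$. By (20), the mean of this Gaussian is $-\delta\,\partial_\mu S$.

We show below that $|\mathbb Ee^{i\xi Y}|\le C/\xi^2$, uniformly for large $N$. Then $p_N$ is continuous, and dominated convergence in the Fourier inversion formula gives
$$p_N(0)\to\sqrt{\frac\beta{4\pi v}}\,\exp\Big\{-\frac{\kappa(\partial_\mu S)^2}{2v}\Big\}.$$
Together with (21) and (22), this proves Theorem 1.

The bound follows from integration by parts and negative moments, as in [6]. Let $\varpi$ be a rational function that is positive on $J$ and tends to $0$ at both ends. Put $\chi=\varpi^nf'$ and $\gamma=\chi f'\ge0$. For large $n$, the function $\chi$ vanishes at the ends, and $\chi$, $\gamma$ and $\chi W'$ are bounded together with their first two derivatives. Define
$$D=\frac1N\sum_i\chi(x_i)\partial_i,\qquad\Gamma=DY=\frac1N\sum_i\gamma(x_i).$$
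The flow of $D$ preserves $J^N$ and the order of the particles. Hence $\mathbb E[DF]=-\mathbb E[FB]$ when $F$ and $DF$ are bounded, where
$$B=\frac1N\sum_i\chi'(x_i)+\frac\beta N\sum_{i<j}\frac{\chi(x_i)-\chi(x_j)}{x_i-x_j}-\frac\beta2\sum_i(\chi W')(x_i).$$
The functions $DB$, $\Gamma$, $D\Gamma$ and $D^2\Gamma$ are bounded uniformly in $N$. Since $\mathbb EB^4=-3\,\mathbb E[B^2DB]$, the fourth moment of $B$ is bounded too.

We next bound $\mathbb E\,\Gamma^{-8}$. Let $c=\frac12\int\gamma\rho>0$. The energy is lower semicontinuous, has compact level sets and has a unique minimiser. The usual argument for weighted Fekete points [10, §III.1] therefore gives $c'>0$ such that, for large $N$,
$$\prod_{i<j}|x_i-x_j|^\beta\,e^{-\frac\beta2(N-1)\sum_iW(x_i)}\le e^{-\frac\beta2N^2(E+c')}\qquad\text{on }\{\Gamma\le c\}.$$
By the arithmetic–geometric mean inequality, $\Gamma^{-8}\le\prod_i\gamma(x_i)^{-8/N}$. Hence
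$$\mathbb E[\Gamma^{-8};\Gamma\le c]\le\frac{e^{-\frac\beta2N^2(E+c')}}{Z_N(\mu)}\Big(\int_J\gamma^{-8/N}e^{-\beta W/2}dx\Big)^N.$$
The last integral is bounded for large $N$, because $\gamma$ vanishes only to finite order and $W$ grows at least linearly at an infinite end. By (21) the right side tends to $0$, so $\mathbb E\,\Gamma^{-8}$ is bounded.

Finally, integrate by parts twice using $i\xi e^{i\xi Y}=\Gamma^{-1}De^{i\xi Y}$. This is justified by first replacing $\Gamma^{-1}$ with $(\Gamma+\epsilon)^{-1}$ and letting $\epsilon\to0$. We obtain
$$\xi^2\,|\mathbb Ee^{i\xi Y}|\le C\,\mathbb E[(1+B^2)\Gamma^{-4}],$$
and the right side is bounded by the Cauchy–Schwarz inequality. ∎
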